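# The Limits of Deep Neural Network Operators with Integer Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hidden layers of Costarelli's deep neural network (NN) operators have no parameters other than their widths, and each of them approximates the identity. We determine all the limits of these operators, locally uniformly on $(-1,1)$, when the widths tend to infinity and the depth is unrestricted. For a class of activation functions containing the logistic one, the limits that preserve constants are exactly the operators $f\mapsto f\circ h$, where $h$ is continuous and odd, maps $[0,1/2]$ monotonically onto itself, and maps $(1/2,1)$ into $[1/2,1]$ in an *arbitrary* way. All limits are reached along the truncations of a single infinite network. For consecutive widths, $h$ is the flow of a differential equation driven by a rotation number. For the ramp (ReLU) and B-spline activations, by contrast, the only limit is the identity.

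**Keywords:** deep neural networks, neural network operators, universal approximation, composition operators, sigmoidal functions, rotation number.

**AMS Subject Classification:** 41A30; 41A36; 37E45.

## 1 Introduction

Universal approximation theorems for neural networks (NNs), beginning with Cybenko's [11], rely on the freedom to adjust weights, thresholds and coefficients. The theory of NN operators gives up this freedom in exchange for explicit formulas, in which the weights and thresholds are prescribed integers and the coefficients are samples of the function. It was initiated by Cardaliaguet and Euvrard [5] and extended to sigmoidal activations in [7, 10]; for quantitative estimates see, e.g., [8].

A multi-layer version of these operators was introduced by Costarelli [9]. In it, the argument of a shallow operator is first passed through several hidden layers, each built from samples of the identity. Costarelli proved that, at every fixed depth, suitable widths make the output uniformly close to $f$, and he left the role of the additional layers open. Density results for a Kantorovich variant were then given by Sharma and Singh [15]. Recently, Acu and Raşa [1] studied the linear iterates of an NN operator of fixed width; this is a different construction, whose limits are constant functions.

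In this paper we ask: *if all the widths tend to infinity and the depth is free, what can the deep NN operators converge to?*

Since every hidden layer tends to the identity and has nothing to train, one might expect the identity, or perhaps a one-parameter flow, as for residual networks with constant weights [3]. Instead, the list of widths alone can program the network. For the logistic function, the hidden layers can produce any continuous non-decreasing map of $[0,1/2]$ onto itself and, simultaneously, any continuous extension of it to $(1/2,1)$ with values in $[1/2,1]$. They can produce nothing else. Thus the point $1/2$, which plays no role in the definition, separates a region where only monotone limits occur from a region of universal approximation.

The closest result of this kind known to us is due to Cai [4], who designed a finite set of flow maps whose compositions approximate every orientation-preserving diffeomorphism. Those maps come with their inverses, and in one variable their compositions are monotone. Here the layers are prescribed, no inverses are supplied, non-monotone functions are reached, and the set of limits is found exactly. Like [4], we use Kronecker's theorem. The idea of approximating a monotone map by steering finitely many points is taken from Li, Lin and Shen [14].

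Section 2 collects the assumptions and the properties of a single layer. In Section 3 we treat consecutive widths, where the limit is explicit. In Section 4 we show that repeated layers act as roundings to a grid, and that successive roundings generate a large class of monotone maps. Section 5 contains the main result, Theorem 4. Its proof exploits a peculiarity of the definition in [9]: the denominator of every layer is evaluated at the input of the whole network. Examples are discussed in Section 6.

## 2 Preliminaries

As in [9], $\sigma:\mathbb R\to\mathbb R$ is non-decreasing, has limits $0$ and $1$ at $-\infty$ and $+\infty$, and satisfies:

- $(\Sigma1)$ $\sigma-1/2$ is odd;
- $(\Sigma2)$ $\sigma\in C^2(\mathbb R)$, and $\sigma$ is concave on $[0,+\infty)$;
- $(\Sigma3)$ $\sigma(x)=\mathcal O(|x|^{-\alpha})$ as $x\to-\infty$, for some $\alpha>1$.

The density $\phi(x):=\frac12[\sigma(x+1)-\sigma(x-1)]$ is even, non-increasing on $[0,+\infty)$, and $0\le\phi\le 1/2$. By telescoping,

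$$\sum_{k\in\mathbb Z}\phi(u-k)=1,\qquad r(t):=\sum_{j\ge1}\phi(t+j)=\tfrac12[\sigma(-t)+\sigma(-t-1)].$$

Let $I:=[-1,1]$, $\theta(x):=x$, and

$$S_n(x):=\sum_{k=-n}^n\phi(nx-k)=1-r(n-nx)-r(n+nx),\qquad P_n(y):=\sum_{k=-n}^n\frac kn\,\phi(ny-k).\tag{2.1}$$

The shallow NN operators are $(F_nf)(x):=S_n(x)^{-1}\sum_{k=-n}^nf(k/n)\phi(nx-k)$.

**Theorem 1** ([10]). *For every $f\in C(I)$, $F_nf\to f$ uniformly on $I$.*

**Definition 1** ([9]). For $\underline n=(n_1,\dots,n_m)\in\mathbb N_+^m$, the deep NN operator $D_{\underline n}$ is defined recursively by

$$(D_{\underline n}f)(x):=\frac1{S_{n_1}(x)}\sum_{k=-n_1}^{n_1}f\Big(\frac k{n_1}\Big)\,\phi\big(n_1Y_{(n_2,\dots,n_m)}(x)-k\big),\qquad x\in I,$$

where $Y_\emptyset:=\theta$ and $Y_{\underline n}:=D_{\underline n}\theta$.

We call the $n_j$ *widths*; the $j$-th layer has $2n_j+1$ neurons, and $n_1$ is the outermost width. The functions $Y_{\underline n}$ are odd. Setting

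$$L_{n,x}(y):=P_n(y)/S_n(x),\qquad L_{\underline n,x}:=L_{n_1,x}\circ\dots\circ L_{n_m,x},$$

we have $Y_{(\underline n,\underline q)}(x)=L_{\underline n,x}(Y_{\underline q}(x))$ for a concatenation $(\underline n,\underline q)$.

Throughout, $a$ denotes a number in $(0,1)$. We say that operators $D_i$ *converge* to $\Lambda$ if $D_if\to\Lambda f$ uniformly on every $[-a,a]$, for every $f\in C(I)$. If $|x|\le a$ and $y:=Y_{\underline q}(x)\in I$, then Theorem 1 and (2.1) give

$$(D_{(n,\underline q)}f)(x)=\frac{S_n(y)}{S_n(x)}(F_nf)(y)=S_n(y)f(y)+o(1),\qquad n\to+\infty,\tag{2.2}$$

uniformly in such $x$ and $\underline q$.

Away from the endpoints, a layer is described by the functions

$$T(u):=\sum_{k\in\mathbb Z}k\,\phi(u-k),\qquad g(u):=T(u)-u,\qquad E_n(y):=\frac{T(ny)}n-P_n(y).$$

**Lemma 1.** *The function $g$ is odd and $1$-periodic, and $T'(u)=\sum_{k}\sigma'(u-k)$ is continuous. In particular, $T$ is non-decreasing and Lipschitz, and it fixes every point of $\frac12\mathbb Z$. For $y\in[0,1]$,*

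$$0\le r(n-ny)-r(n+ny)\le E_n(y)\le r(n-ny)+\frac1n\sum_{i\ge0}r(n-ny+i).\tag{2.3}$$

*Moreover,*

$$\sup_{|x|,|y|\le a}|nL_{n,x}(y)-T(ny)|=\mathcal O(n^{1-\alpha}).\tag{2.4}$$

*Proof.* We have $\sum_{j\ge1}j\phi(t+j)=\sum_{i\ge0}r(t+i)$ and $r(t)=\mathcal O(t^{-\alpha})$, so the series defining $T$ converges absolutely. Clearly $T$ is odd and $T(u+1)=T(u)+1$. In

$$E_n(y)=\sum_{k>n}\frac kn\,[\phi(k-ny)-\phi(k+ny)]$$

every bracket is non-negative. Replacing $k/n$ by $1$ gives the lower bound in (2.3), and dropping $\phi(k+ny)$ gives the upper bound. Hence $E_n$ and $1-S_n$ are $\mathcal O(n^{-\alpha})$ on $[-a,a]$, which proves (2.4).

Finally, summation by parts yields

$$P_n'(u/n)=\sum_{k=-n}^nk\phi'(u-k)=A_n(u)-B_n(u)-B_n(-u),\tag{2.5}$$

where

$$A_n(u):=\sum_{|k|\le n-1}\sigma'(u-k),\qquad B_n(u):=\frac{n-1}2\sigma'(u-n)+\frac n2\sigma'(u-n-1).$$

Since $\sigma'(t)\le 2\sigma(-t/2)/t$ for $t>0$, the right-hand side of (2.5) converges locally uniformly to $\sum_k\sigma'(u-k)$. $\square$

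In the rest of this section, and in Sections 4 and 5, we also assume:

- $(\Sigma4)$ $g$ has no zeros in $(0,1/2)$;
- $(\Sigma5)$ $\sigma'$ is positive and log-concave, and $x\sigma''(x)\to0$ as $x\to+\infty$.

Both conditions hold for the logistic function (see Section 6). By $(\Sigma5)$, the function $\psi:=\sigma''/\sigma'$ is odd and non-increasing, and $\beta:=-\psi(t_0)>0$ for some $t_0\ge1$. Consequently,

$$\sigma'(t+s)\le e^{-\beta s}\sigma'(t),\qquad r(t+s)\le e^{-\beta s}r(t),\qquad t\ge t_0,\ s\ge0,\tag{2.6}$$

where the second inequality follows by integrating the first. By (2.3) and (2.6), $E_n(1/2)=\mathcal O(r(n/2))$, and therefore

$$E_n(1/2)=o(1-S_n(x))\quad\text{for each fixed }x\in(1/2,1).\tag{2.7}$$

We also note that, for $n\ge t_0$ and $0<x\le1$,

$$-S_n'(x)=\frac n2\sum_{j=0}^1\big[\sigma'(n-nx+j)-\sigma'(n+nx+j)\big]>0.\tag{2.8}$$

The next lemma shows that $P_n$ has a single fold, close to $y=1$. Put $s_\sigma:=1-r(0)=(1+\phi(0))/2\in(1/2,1)$.

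**Lemma 2.** *For all large $n$, we have $0<P_n(y)\le1-1/(2n)$ for every $y>0$, and there is $\xi_n\in(0,1)$ with $P_n'>0$ on $[0,\xi_n)$ and $P_n'<0$ on $(\xi_n,1]$. Moreover, $\xi_n\to1$, $P_n(\xi_n)\to1$ and $P_n(1)\to s_\sigma$.*

*Proof.* In $P_n(y)=\sum_{k=1}^n\frac kn[\phi(k-ny)-\phi(k+ny)]$ all terms are non-negative. The last one is positive, because $\phi$ is strictly decreasing on $[t_0+1,+\infty)$. Also, $P_n(y)\le1-\frac1n+\frac1n\phi(ny-n)\le1-\frac1{2n}$.

Let $Q(u):=P_n'(u/n)$ for $u\in[0,n]$. In (2.5) we have $\sigma'(1)\le A_n(u)\le\max T'$ and $B_n(\pm u)\le n\sigma'(n-u)$, while $B_n(n)\ge\frac{n-1}2\sigma'(0)$. Thus, for each $a$ and all large $n$, $Q>0$ on $[0,an]$ and $Q(n)<0$.

Let $u$ be a zero of $Q$ and $\mu:=\psi(u-n)\ge0$. The monotonicity of $\psi$ gives $B_n'(\pm u)\ge\mu B_n(\pm u)$, and

$$A_n'(u)-\mu A_n(u)=\sum_{|k|\le n-1}\sigma'(u-k)\,[\psi(u-k)-\mu]\le-\beta\sigma'(t_0+1)=:-c_0,$$

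since all the terms are non-positive and one of them has $u-k\in[t_0,t_0+1]$. Using $A_n(u)-B_n(u)=B_n(-u)$, we obtain

$$Q'(u)\le\mu B_n(-u)+B_n'(-u)-c_0\le2B_n'(-u)-c_0\le2n\sup_{|t|\ge n}|\sigma''(t)|-c_0,$$

which is negative for large $n$. So $Q$ has exactly one zero $n\xi_n$, and $\xi_n\to1$.

Finally, $P_n(\xi_n)\ge P_n(a)\to a$ for every $a$, and $P_n(1)=\sum_{j=0}^{2n}(1-j/n)\phi(j)\to s_\sigma$. $\square$

We can now identify the constraints that hold at every depth.

**Lemma 3.** *There are integers $N_0$ and $N(a)\ge N_0$ such that, whenever $\min\underline n\ge N_0$:*

1. *$Y_{\underline n}>0$ on $(0,1]$, $Y_{\underline n}$ is non-decreasing on $[0,1/2]$, and $Y_{\underline n}(1/2)\le1/2$;*
2. *$Y_{\underline n}<1$ on $[0,a]$, provided that $n_1\ge N(a)$;*
3. *for each $x\in(1/2,1)$, $Y_{\underline n}(x)>1/2$, provided that $\min\underline n$ is large enough in terms of $x$.*

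*Proof.* Positivity follows from Lemma 2. We have

$$P_n(1/2)-\tfrac12S_n(1/2)=\frac1n\sum_{k=-n}^n(k-n/2)\,\phi(n/2-k)\le0,$$

because the terms with $0\le k\le n$ cancel. By Lemma 2 and (2.8), for large $n$ the function $(x,y)\mapsto L_{n,x}(y)$ is non-decreasing in both variables on $[0,1/2]^2$. Hence it maps this square into $[0,1/2]$, and 1 follows by induction.

Assertion 2 holds since $P_n\le1-1/(2n)<S_n(a)$ for large $n$.

For 3, let $n$ be large and $y\in[1/2,1]$. By Lemma 2 and (2.7),

$$P_n(y)\ge\min\{P_n(1/2),P_n(1)\}=\tfrac12-E_n(1/2)>\tfrac12S_n(x).$$

Together with the previous bound, this shows that $L_{n,x}$ maps $[1/2,1]$ into $(1/2,1)$. $\square$

## 3 NN operators with consecutive widths

In this section only $(\Sigma1)$–$(\Sigma3)$ are assumed. Let $\rho(y)$ be the rotation number of $T_y:=T+y$, that is, $\rho(y):=\lim_K T_y^K(0)/K$, where powers denote iterates. We recall the classical estimate (see, e.g., [13, Chapter 11])

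$$|T_y^K(u)-u-K\rho(y)|\le1,\qquad u\in\mathbb R,\ K\in\mathbb N_+.\tag{3.1}$$

It requires only that $T_y$ be non-decreasing and commute with $u\mapsto u+1$: then $T_y^K(u)-u$ has oscillation at most $1$, and $K\rho(y)$ lies between its extreme values. When $g$ is a multiple of $\sin2\pi u$, $\rho$ is the devil's staircase of Arnold's family [2].

By (3.1), $\rho$ is continuous. It is also odd and non-decreasing, and $\rho(y+1)=\rho(y)+1$. Hence $V(y):=y-\rho(y)$ is continuous and $1$-periodic, and $(V(y)-V(z))(y-z)\le(y-z)^2$. The problem

$$\dot y=y-\rho(y),\qquad y(0)=x,$$

therefore has a unique solution $\Phi_t(x)$ for $t\ge0$, which depends continuously on $x$.

**Theorem 2.** *Let $\lambda>1$. As $N\to+\infty$, the operators $D_{(N,N+1,\dots,\lfloor\lambda N\rfloor)}$ converge to $f\mapsto f\circ\Phi_{\log\lambda}$. This limit is the identity if and only if $\sum_k\sigma'(u-k)\equiv1$.*

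*Proof.* The last condition means that $g\equiv0$, and then $V\equiv0$. Otherwise, for $|y|\le\|g\|_\infty$ the map $T_y$ has a fixed point, so that $V(y)=y$. Then $\Phi_{\log\lambda}(x)=\lambda x$ for small $|x|$, and $V(a)=-V(-a)=a-1<0$ for $a$ near $1$. This proves the second assertion. It also shows that, in both cases, $[-a,a]$ is invariant under $\Phi_t$ for $a$ near $1$.

Fix such an $a$, let $a<a'<1$, and let $x_N\to x$ in $[-a,a]$. Put $N':=\lfloor\lambda N\rfloor$, $y_{N'}:=x_N$, and $y_{n-1}:=L_{n,x_N}(y_n)$ for $N<n\le N'$. By (2.2), it suffices to prove that $y_N\to\Phi_{\log\lambda}(x)$.

As long as $|y_n|\le a'$, (2.4) gives $y_{n-1}-y_n=\mathcal O(1/N)$, and $v_n:=ny_n$ satisfies

$$v_{n-1}=ny_{n-1}-y_{n-1}=T(v_n)-y_n+o(1),$$

uniformly in $n$. Since $T$ is Lipschitz, $v_{n-K}=T_{-y_n}^K(v_n)+o(1)$ for every fixed $K$. As $v_{n-K}-v_n=(n-K)(y_{n-K}-y_n)-Ky_n$, (3.1) yields

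$$\Big|y_{n-K}-y_n-\frac K{n-K}V(y_n)\Big|\le\frac{1+o(1)}{n-K}.\tag{3.2}$$

Interpolate the values $y_n$ linearly at the times $\log(N'/n)$, and stop the curve if it reaches $\pm a'$. These curves are uniformly Lipschitz. Summing (3.2) over consecutive blocks of length $K$ produces a Riemann sum for $V$, with total error $\mathcal O(1/K)$. Letting $N\to+\infty$ and then $K\to+\infty$, we see that every subsequential limit satisfies $y(t)=x+\int_0^tV(y(s))\,ds$ up to the limiting stopping time.

Thus $y(t)=\Phi_t(x)\in[-a,a]$. It follows that no stopping occurs for large $N$, and that $y_N\to\Phi_{\log\lambda}(x)$. $\square$

## 4 Monotone maps generated by the hidden layers

We assume again $(\Sigma1)$–$(\Sigma5)$. Let $\omega:=1/2$ if $g>0$ on $(0,1/2)$, and $\omega:=0$ otherwise. For $v\in\mathbb Z+\omega$, we have $T(v)=v$, $T(u)>u$ on $(v-1/2,v)$, and $T(u)<u$ on $(v,v+1/2)$. Since $T$ is non-decreasing,

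$$T^M(v+s)\to v\quad\text{as }M\to+\infty,\text{ locally uniformly for }|s|<1/2.\tag{4.1}$$

In view of (2.4), many layers of the same width $\nu$ therefore round their input to the grid $(\mathbb Z+\omega)/\nu$. We shall move finitely many points independently by rounding them to a sequence of slightly different grids.

Let

$$\mathcal A_p:=\{y\in\mathbb R^p:0<y_1<\dots<y_p<1/2\},\qquad R(y):=\{\ell\in\mathbb Z^p:\ell\cdot y\in\mathbb Z\}.$$

For $t\in\mathbb R^p$, denote by $\langle t\rangle$ the point of $[-1/2,1/2)^p$ congruent to $t$ modulo $\mathbb Z^p$. Kronecker's theorem [6] states that the closure of $\mathbb Zy+\mathbb Z^p$ is

$$Z(y):=\{t\in\mathbb R^p:\ell\cdot t\in\mathbb Z\text{ for all }\ell\in R(y)\}.$$

The same is true if only the multiples $dy$ with $d$ larger than a given number are used.

**Lemma 4.** *If $y\in\mathcal A_p$ and the group $R(y)$ has rank at most one, then those vectors $\langle dy\rangle$, $d\in\mathbb Z$, which lie in $(-1/2,1/2)^p$ span $\mathbb R^p$.*

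*Proof.* By Kronecker's theorem, their span contains $Z(y)\cap(-1/2,1/2)^p$. This settles the case $R(y)=\{0\}$.

Let $R(y)=\mathbb Z\ell$ with $\ell\ne0$. The span then contains the hyperplane $\ell^\perp$. None of the numbers $y_i$, $2y_i$, $y_i\pm y_j$ $(i\ne j)$ is an integer, so $\|\ell\|_1\ge3$. Hence the vector $t$ with $t_i=\operatorname{sgn}(\ell_i)/\|\ell\|_1$ lies in $(-1/2,1/2)^p$. Since $\ell\cdot t=1$, it belongs to $Z(y)$ but not to $\ell^\perp$. $\square$

**Lemma 5.** *Let $z\in\mathcal A_p$ with $R(z)=\{0\}$, and let $U\subset\mathcal A_p$ be open and non-empty. There are $\kappa>0$ and a compact set $\mathcal K\subset\mathcal A_p$ with the following property. For every $N$ there exist integers $\nu_0,\dots,\nu_l\ge N$, with $\nu_j\le2\nu_{j-1}$ for $j\ge1$, and points $y^0,\dots,y^l\in\mathcal K$, with $y^l\in U$, such that*

$$\nu_jy^j\in(\mathbb Z+\omega)^p,\qquad\nu_j\|y^j-y^{j-1}\|_\infty\le\tfrac12-\kappa,\qquad0\le j\le l,\tag{4.2}$$

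*where $y^{-1}:=z$.*

*Proof.* The points $y$ for which $R(y)$ has rank at least two lie in countably many affine subspaces of codimension two, none of which contains $z$. Each of these spans, together with $z$, a hyperplane. Choose $z'\in U$ outside all these hyperplanes. Since $\mathcal A_p$ is convex, Lemma 4 applies at every point of the segment $\Gamma:=[z,z']$.

Thus, for every $y\in\Gamma$ and every unit vector $e$, there is $d\in\mathbb Z$ with $\|\langle dy\rangle\|_\infty<1/2$ and $\langle dy\rangle\cdot e>0$ (replace $d$ by $-d$ if necessary). These are open conditions on $(y,e)$. By compactness, there are $\kappa\in(0,1/4)$ and $d_0\in\mathbb N$ such that, for every $y$ in the closed Euclidean $\kappa$-neighbourhood $\mathcal K$ of $\Gamma$ and every unit vector $e$, some $|d|\le d_0$ satisfies

$$\|\langle dy\rangle\|_\infty\le\tfrac12-\kappa,\qquad\langle dy\rangle\cdot e\ge\kappa.\tag{4.3}$$

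Decreasing $\kappa$, we may suppose that $\mathcal K\subset\mathcal A_p$ and that $U$ contains the ball of radius $\kappa$ about $z'$. Take points $z^1=z,z^2,\dots,z^J=z'$ on $\Gamma$ with $|z^{i+1}-z^i|\le\kappa/2$.

We may assume $N\ge\max\{d_0,p/\kappa^2\}$. By Kronecker's theorem, there are $\nu_0\ge(N+d_0)e^{2Jd_0}$ and $y^0$ satisfying (4.2) for $j=0$. Then $|y^0-z|\le\kappa/2$.

We proceed in $J$ stages. In stage $i$, the current pair $(\nu,y)$ satisfies $|y-z^i|\le\kappa$. If $|y-z^i|\le\kappa/2$, the stage ends. Otherwise we take $d$ from (4.3) with $e=(y-z^i)/|y-z^i|$, and define the next pair by

$$\nu':=\nu+d,\qquad y':=y-\langle dy\rangle/\nu'.$$

Since $\nu'y'=\nu y+(dy-\langle dy\rangle)$, condition (4.2) is preserved. If $\nu'\ge N$, then

$$|y'-z^i|^2\le|y-z^i|^2-\frac{\kappa^2}{\nu'}+\frac p{4\nu'^2}\le|y-z^i|^2-\frac{\kappa^2}{2\nu'}.$$

Hence, as long as all widths are at least $N$, the points remain in $\mathcal K$, and the sum of the numbers $1/\nu'$ over each stage is at most $2$. It follows that

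$$\frac{\nu_0}{\nu_j}\le\prod_{k=1}^j\Big(1+\frac{d_0}{\nu_k}\Big)\le e^{2Jd_0}.$$

So $\nu_j\ge N+d_0$, and the next width is again at least $N$.

Finally, $\nu_j\le\nu_0+jd_0$ and $\sum_{j\ge1}1/\nu_j\le2J$, so the procedure ends after finitely many steps. Its last point is within $\kappa/2$ of $z'$. $\square$

Denote by $\mathcal G$ the set of continuous non-decreasing maps $\gamma:[0,1]\to[0,1]$ with $\gamma(0)=0$ and $\gamma(1-y)=1-\gamma(y)$. Every continuous non-decreasing map of $[0,1/2]$ onto itself extends uniquely to an element of $\mathcal G$.

**Theorem 3.** *For every $\gamma\in\mathcal G$, $a\in(0,1)$, $\varepsilon>0$ and $N\in\mathbb N$, there is $\underline n$ with $\min\underline n\ge N$ such that*

$$|L_{\underline n,x}(y)-\gamma(y)|\le\varepsilon,\qquad x,y\in[0,a].$$

*Proof.* By approximation, we may suppose that $\gamma$ is strictly increasing. Choose $p$ and $z\in\mathcal A_p$ with $R(z)=\{0\}$ and $z_1<1-a$, such that $\gamma$ increases by at most $\varepsilon/3$ between consecutive nodes

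$$0<z_1<\dots<z_p<1-z_p<\dots<1-z_1.$$

Apply Lemma 5 with $U:=\{y\in\mathcal A_p:|y_i-\gamma(z_i)|<\varepsilon/3\text{ for all }i\}$. Take $a'\in(a,1)$ such that all coordinates of points of $\mathcal K$ are at least $2(1-a')$.

By (4.1), there is $M$ such that $|T^M(v+s)-v|\le\kappa/8$ for $v\in\mathbb Z+\omega$ and $|s|\le(1-\kappa)/2$. Note that $a'$ and $M$ do not depend on $N$, which we are free to increase.

Let $\bar y$ be of the form $y_i$ or $1-y_i$ with $y\in\mathcal K$, and suppose $\nu\bar y\in\mathbb Z+\omega$. By (2.4) and the Lipschitz continuity of $T$, for $N$ large, $\nu\ge N$ and $x\in[0,a]$ we have

$$\nu|t-\bar y|\le\frac{1-\kappa}2\quad\Longrightarrow\quad\nu\,|L_{\nu,x}^M(t)-\bar y|\le\frac\kappa4.\tag{4.4}$$

Moreover, all the intermediate iterates stay within $1/\nu$ of $\bar y$, hence in $[0,a']$. We also require $N\ge3/\varepsilon$, and that $P_\nu$ be increasing on $[0,a']$ for $\nu\ge N$.

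Take $\nu_j,y^j$ from Lemma 5. Let $\underline n$ consist of $\nu_l,\dots,\nu_0$, each repeated $M$ times, so that the block of width $\nu_0$ acts first. We claim that, after the $j$-th block, the image of $z_i$ is within $\kappa/(4\nu_j)$ of $y^j_i$. For $j=0$ this follows from (4.2) and (4.4). If it holds for $j-1$, the input $t$ of the $j$-th block satisfies

$$\nu_j|t-y_i^j|\le\frac{\nu_j}{\nu_{j-1}}\cdot\frac\kappa4+\frac12-\kappa\le\frac{1-\kappa}2,$$

and (4.4) applies. Since also $\nu_j(1-y^j_i)\in\mathbb Z+\omega$, the image of $1-z_i$ follows $1-y_i^j$ in the same way.

Therefore $|L_{\underline n,x}-\gamma|\le2\varepsilon/3$ at every node. Each layer fixes $0$ and is increasing on $[0,a']$, an interval that contains the whole orbit of $1-z_1$. So $L_{\underline n,x}$ is increasing on $[0,1-z_1]$, and the estimate between the nodes follows. $\square$

## 5 The set of all limits

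**Definition 2.** Let $\mathcal H$ be the set of continuous odd functions $h:(-1,1)\to I$ such that

$$h\text{ is non-decreasing on }[0,\tfrac12],\qquad h(\tfrac12)=\tfrac12,\qquad h\ge\tfrac12\text{ on }(\tfrac12,1).$$

A pair $(h,w)$ is *admissible* if $h\in\mathcal H$, the function $w:(-1,1)\to[s_\sigma,1]$ is continuous and even, and $w(x)=1$ whenever $|h(x)|<1$.

The maps of Theorem 3 are monotone and symmetric about $1/2$. We remove both restrictions on $(1/2,1)$ by inserting two single layers between long blocks of the above kind. The blocks magnify the exponentially small dependence of the denominators on $x$, and the second inserted layer also uses the fold of Lemma 2.

**Lemma 6.** *Let $\underline q$ be empty or satisfy $\min\underline q\ge N_0$, and let $a\in(1/2,1)$ and $N\ge N(a)$. Let $\mathcal C$ be the closure in $C[0,a]$ of the set of functions $Y_{(\underline n,\underline q)}$ with $\underline n\ne\emptyset$ and $\min\underline n\ge N$. Then $h|_{[0,a]}\in\mathcal C$ for every $h\in\mathcal H$.*

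*Proof.* By Lemma 3, each $Y_{(\underline n,\underline q)}$ maps $[0,a]$ into a compact subset of $[0,1)$. By Theorem 3 (with a larger $a$) and by continuity, $\mathcal C$ is invariant under the operations

$$Y\mapsto\gamma\circ Y\quad(\gamma\in\mathcal G),\qquad Y\mapsto(P_n\circ Y)/S_n\quad(n\ge N).\tag{5.1}$$

Let $\varepsilon>0$. Choose $\delta\in(0,1/4)$ so that $b:=1/2+\delta<a$, $h\le\varepsilon$ on $[0,\delta]$, and $|h-1/2|\le\varepsilon$ on $[1/2-\delta,b]$. Put

$$J_-:=[\delta,1/2-\delta],\qquad J_+:=[b,a].$$

Choose a $C^1$ function $\tilde h$ on $J_-\cup J_+$ with $|\tilde h-h|\le\varepsilon$, such that $\tilde h'>0$ and $0\le\tilde h\le1/2$ on $J_-$, and $1/2\le\tilde h\le1$ on $J_+$. Below, $n\ge N$ is sufficiently large in terms of these data.

*Step 1: breaking the symmetry.* By Lemma 3, $Y_{(N,\underline q)}([\delta,a])$ is a compact subset of $(0,1)$. Take $\gamma_0\in\mathcal G$ equal to $1/2$ on this set, and define

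$$H_1:=(P_n\circ\gamma_0\circ Y_{(N,\underline q)})/S_n\in\mathcal C.$$

This function is non-decreasing on $[0,a]$, with values in $[0,1)$. On $[\delta,a]$ it equals $(1/2-E_n(1/2))/S_n$, which is strictly increasing by (2.8) and is at most $1/2$ at $x=1/2$. Together with (2.7), this gives

$$\tfrac12-E_n(1/2)\le H_1<\tfrac12\ \text{ on }J_-,\qquad H_1>\tfrac12+E_n(1/2)\ \text{ on }J_+.$$

Thus $1-H_1(J_+)$ and $H_1(J_-)$ are disjoint compact subintervals of $(0,1/2)$, and the first lies to the left of the second.

*Step 2: compressing the target.* Set

$$c:=1-\frac{P_n(\xi_n)}{S_n(b)},\qquad\eta:=n\sigma'(n/2),\qquad\zeta(t):=c+\eta\,(t+\tilde h(b)-1).$$

By Lemma 2 and (2.6), we have $c\to0$, $c\ge1/(3n)$ and $\eta=o(1/n)$. Hence $\zeta$ maps $[0,1/2]$ increasingly into $[c-\eta,c+\eta]\subset(0,1/2)$, and some $\gamma_2\in\mathcal G$ satisfies $\gamma_2(\zeta(t))=t$ on $[0,1/2]$. Define

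$$W:=S_n\cdot\zeta(\tilde h)\ \text{ on }J_-,\qquad W:=S_n\cdot\big(1-\zeta(1-\tilde h)\big)\ \text{ on }J_+.$$

Then

$$\gamma_2\circ(W/S_n)=\tilde h\ \text{ on }J_-\cup J_+,\qquad W(b)=P_n(\xi_n).\tag{5.2}$$

As $n\to+\infty$, $W\to0$ uniformly on $J_-$ and $W\to1$ uniformly on $J_+$.

On both intervals, $W'=S_n'W/S_n+\eta S_n\tilde h'$. By (2.6) and (2.8),

$$|S_n'|\le\eta e^{-\beta n\delta}\ \text{ on }J_-,\qquad-S_n'\ge\frac\eta2\,(e^{\beta n\delta}-1)\ \text{ on }J_+.\tag{5.3}$$

Consequently, $W'>0$ on $J_-$ and $W'<0$ on $J_+$, however $\tilde h$ oscillates on $J_+$.

*Step 3: using the fold.* We first show that $W>P_n(1-\xi_n)$ on $J_-$. There we have

$$W\ge S_n(b)(c-\eta)\ge S_n(b)-P_n(\xi_n)-\eta.$$

Since $T(u)+T(n-u)=n$ and $E_n\ge0$, we also have $P_n(\xi_n)+P_n(1-\xi_n)\le1-E_n(\xi_n)$. Using (2.1), (2.3) and $\xi_n\ge a$, we get

$$W-P_n(1-\xi_n)\ge E_n(\xi_n)-(1-S_n(b))-\eta\ge r(n-na)-3r(n-nb)-\eta.$$

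By (2.6), $r(n-nb)=o(r(n-na))$. Integrating (5.3) over $J_+$ gives $\eta=o(S_n(b)-S_n(a))$, and $S_n(b)-S_n(a)\le2r(n-na)$. So the right-hand side is positive for large $n$.

We now know that

$$P_n(1-\xi_n)<W<P_n(1/2)\ \text{ on }J_-,\qquad P_n(1)<W\le P_n(\xi_n)\ \text{ on }J_+.$$

By Lemma 2, the equation $P_n(X)=W$ defines a continuous function $X$ on $J_-\cup J_+$ with

$$X(J_-)\subset(1-\xi_n,1/2),\qquad X(J_+)\subset[\xi_n,1),\qquad X(b)=\xi_n.$$

It is strictly increasing on both intervals: on $J_-$, both $W$ and the chosen branch of $P_n$ increase, and on $J_+$ both decrease.

The intervals $1-X(J_+)$ and $X(J_-)$ lie in $(0,1/2)$, are disjoint, and are in the same order as those of Step 1. Hence the prescriptions

$$\gamma_1(1-H_1)=1-X\ \text{ on }J_+,\qquad\gamma_1(H_1)=X\ \text{ on }J_-$$

extend, by linear interpolation, to an increasing homeomorphism of $[0,1/2]$, and then to some $\gamma_1\in\mathcal G$. By symmetry, $\gamma_1\circ H_1=X$ on $J_-\cup J_+$.

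*Step 4: conclusion.* By (5.1),

$$H_2:=\gamma_2\circ\big((P_n\circ\gamma_1\circ H_1)/S_n\big)\in\mathcal C,$$

and $H_2=\tilde h$ on $J_-\cup J_+$ by (5.2). On $[0,b]$, the function $\gamma_1\circ H_1$ is non-decreasing and does not exceed $\xi_n$, so $H_2$ is non-decreasing there. It follows that $0\le H_2\le2\varepsilon$ on $[0,\delta]$ and $|H_2-1/2|\le2\varepsilon$ on $[1/2-\delta,b]$.

Thus $|H_2-h|\le3\varepsilon$ on $[0,a]$. Since $\mathcal C$ is closed, the lemma follows. $\square$

We can now answer the question of the Introduction. The diagonal argument in part (ii) is the usual one in the theory of universal families [12].

**Theorem 4.** *Let $\sigma$ satisfy $(\Sigma1)$–$(\Sigma5)$.*

*(i) Let $\underline n^{(i)}$ be vectors of arbitrary lengths with $\min\underline n^{(i)}\to+\infty$. Suppose that $D_{\underline n^{(i)}}f$ converges locally uniformly on $(-1,1)$ for $f=1$ and for $f=\theta$. Then there is an admissible pair $(h,w)$ such that $D_{\underline n^{(i)}}$ converges to the operator*

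$$f\longmapsto w\cdot(f\circ h).\tag{5.4}$$

*(ii) Conversely, every admissible pair arises in this way. Moreover, there is a single sequence of integers $\nu_m\to+\infty$ such that, for every admissible pair $(h,w)$, some subsequence of $D_{(\nu_m,\dots,\nu_2,\nu_1)}$ converges to (5.4).*

*Proof.* (i) Write $\underline n^{(i)}=(n_i,\underline q^{(i)})$ and $Y_i:=Y_{\underline q^{(i)}}$. By Lemma 3, $|Y_i|<1$ on $[-a,a]$ for large $i$, so (2.2) applies.

Taking $f=1$, we find that $S_{n_i}\circ Y_i$ converges locally uniformly to a continuous even function $w$. Since $S_n(1)\le S_n\le1$ on $I$ and $S_n(1)\to s_\sigma$, we have $s_\sigma\le w\le1$. Taking $f=\theta$, we then find that $Y_i$ converges locally uniformly to some $h$. By Lemma 3 and continuity, $h\in\mathcal H$. If $|h(x)|<1$, then $w(x)=1$ by (2.1). Now (2.2) gives (5.4) for every $f\in C(I)$.

(ii) Let $(h,w)$ be admissible, let $\underline q,a,N$ be as in Lemma 6, and let $\varepsilon>0$. We claim that there are $n\ge N$ and $\underline n\neq\emptyset$ with $\min\underline n\ge N$ such that $Y:=Y_{(\underline n,\underline q)}$ satisfies

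$$|Y-h|+|S_n\circ Y-w|\le\varepsilon\quad\text{on }[-a,a].\tag{5.5}$$

The function $r$ is a decreasing homeomorphism of $[0,+\infty]$ onto $[0,1-s_\sigma]$. Let $\tau:=r^{-1}(1-w)$, and for $n\ge4$ let $h_n\in\mathcal H$ be given on $[0,1)$ by

$$h_n:=\min\Big\{h,\ 1-\frac{\min\{\tau,\sqrt n\}}n\Big\}.$$

Then $|h_n-h|\le n^{-1/2}$. At points of $[0,1)$ where $\tau<\sqrt n$, we have $h=1$ and $n-nh_n=\tau$. At the other points, both $\tau$ and $n-nh_n$ are at least $\sqrt n$. Hence $|S_n\circ h_n-w|\le2r(\sqrt n)$ by (2.1). Fixing a large $n$ and applying Lemma 6 to $h_n$, we obtain (5.5).

Taking $\underline q=\emptyset$ and letting $a\to1$, $N\to+\infty$, $\varepsilon\to0$, the first assertion of (ii) follows from (2.2).

For the second, note that the admissible pairs form a separable metrizable space under locally uniform convergence. Choose a sequence of admissible pairs all of whose tails are dense. Start with $\underline q_0:=\emptyset$. At step $i\ge1$, apply the claim to the $i$-th pair, with

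$$\underline q=\underline q_{i-1},\qquad a=1-\frac1{i+2},\qquad N=N(a)+i,\qquad\varepsilon=\frac1i,$$

and put $\underline q_i:=(n,\underline n,\underline q_{i-1})$. Each step only adds outer layers, so the $\underline q_i$ are truncations $(\nu_m,\dots,\nu_1)$ of one sequence $\nu_m\to+\infty$.

Any admissible $(h,w)$ is the limit of a subsequence of the chosen pairs. By (5.5), Lemma 3 and (2.2), the corresponding operators $D_{\underline q_i}$ converge to (5.4). $\square$

## 6 Activation functions and examples

We begin with $\sigma(x)=(1+e^{-sx})^{-1}$, $s>0$. This is the logistic function for $s=1$, and $(1+\tanh x)/2$ for $s=2$. Since $\sigma'(x)=\frac s4\cosh^{-2}(sx/2)$, conditions $(\Sigma1)$–$(\Sigma3)$ and $(\Sigma5)$ are immediate.

To check $(\Sigma4)$, observe that $T'(u)=\sum_k\sigma'(u-k)$ extends to an elliptic function with periods $1$ and $2\pi i/s$, having one double pole in each period cell. Hence $g'=T'-1$ has at most two zeros in $[0,1)$. A zero of $g$ in $(0,1/2)$ would give four zeros of $g$ per period, and so, by Rolle's theorem, four zeros of $g'$. This is impossible.

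The standard Gaussian distribution function also satisfies all the assumptions. Indeed, Poisson summation and Jacobi's triple product give

$$T'(u)=\prod_{k\ge1}(1-q^{2k})(1+2q^{2k-1}\cos2\pi u+q^{4k-2}),\qquad q=e^{-2\pi^2}.$$

This even function is strictly decreasing on $[0,1/2]$, and the same argument applies.

**Corollary 1.** *For each of these activation functions there is a sequence $\nu_m\to+\infty$ with the following property. Let $f_0(t):=4t-3$. For every $[b,a]\subset(1/2,1)$ and every continuous $u:[b,a]\to[-1,1]$, a subsequence of $D_{(\nu_m,\dots,\nu_1)}f_0$ converges to $u$ uniformly on $[b,a]$.*

*Proof.* Extend $(u+3)/4$ to a function $h\in\mathcal H$, and apply Theorem 4 with $w=1$. $\square$

It was suggested in [9] that additional layers may improve the order of approximation. In the interior of $I$, and in terms of the number of samples of $f$, sufficiently many layers do so. For the shallow operators, (2.4) gives $n\max_{|x|\le a}|(F_n\theta)(x)-x|\to\|g\|_\infty>0$, so their order is no better than $1/n$ even for linear functions.

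**Corollary 2.** *Assume $(\Sigma1)$–$(\Sigma5)$ and fix $a\in(0,1)$. For all large $n$ there are hidden widths $\underline q$, independent of $f$, such that*

$$\max_{|x|\le a}|(D_{(n,\underline q)}f)(x)-f(x)|\le C(\sigma,a)\,n^{-2}\,\|f\|_{C^2(I)},\qquad f\in C^2(I).$$

*Proof.* Since $T'>0$, the map $\gamma(y):=T^{-1}(ny)/n$ belongs to $\mathcal G$, and $|\gamma-\theta|\le\|g\|_\infty/n$. By Theorem 3, some $Y=Y_{\underline q}$ is within $n^{-2}$ of $\gamma$ on $[0,a]$. For $|x|\le a$ we then have

$$\sum_{k\in\mathbb Z}\Big(\frac kn-x\Big)\phi(nY(x)-k)=\frac{T(nY(x))}n-x=\mathcal O(n^{-2}),$$

$$\sum_{k\in\mathbb Z}\Big(\frac kn-x\Big)^2\phi(nY(x)-k)=\mathcal O(n^{-2}).$$

By (2.6), both $1-S_n(x)$ and the contribution of the indices $|k|>n$ are exponentially small. Taylor's formula completes the proof. $\square$

The other examples of [9] behave in the opposite way. Let $\sigma$ be the primitive of the central B-spline $M_d$; for $d=1$ this is the ramp function, a difference of two ReLUs. Then $\phi$ has compact support, and $T'(u)=\sum_kM_d(u-k)=1$ almost everywhere, which is the familiar reproduction of linear functions by spline kernels (cf. [1]).

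For large $n$ we therefore have $S_n=1$ and $P_n=\theta$ on $[-a,a]$. Hence $D_{\underline n}f=F_{n_1}f$ on $[-a,a]$ whenever $\min\underline n$ is large, whatever the depth, and the only limit is the identity.

## 7 Conclusions

For the logistic, hyperbolic tangent and Gaussian activations, we have determined all the limits of the deep NN operators whose widths tend to infinity. The limits arise from three effects that disappear in any single wide layer: the periodic error $g$, the fold near the endpoints, and the dependence of the denominators on the input. The only restrictions that survive arbitrary depth are those of Definition 2.

The results concern expressive power, and the networks constructed here are very large. For the logistic function, Poisson summation gives

$$g(u)=\sum_{k\ge1}\frac{2\pi\sin2\pi ku}{\sinh2\pi^2k},$$

so that $\|g\|_\infty\approx3.4\cdot10^{-8}$, and this effect is invisible in plots with a few layers.

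We have not estimated the number of neurons needed for a given accuracy, and we make no claim about convergence at $x=\pm1$. The set of all limits also remains to be found for sigmoidal functions with polynomial tails, where Theorem 2 applies but (2.7) may fail.
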